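# Dictionary Size for the Sequence Fragment Puzzle with Small Puzzle Pieces

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sequence Fragment Puzzle discovers popular words under local differential privacy. Each user reports a fragment of a word with a short hash of the word, called the puzzle piece. The server assembles a dictionary of candidates and checks them against a whole-word frequency oracle. We study how many candidates it must check when popular words outnumber the values of the puzzle piece.

Our model gives the server the fragment frequencies and adaptive access to the oracle. Suppose a fragment shows a fixed number $w\ge2$ of the word's blocks, the piece takes $P$ values, and every word of frequency at least $\alpha$ must be found. Let the word length be at least $1/\alpha$ and polynomial in it, and let $2\lceil\log_2(18/\alpha)\rceil\le P\le\alpha^{-1+\Omega(1)}$. We prove that the optimal number of candidates is
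$$\exp\left((\alpha P)^{-1/(w-1)+o(1)}\right).$$
The lower bound holds for all hash functions chosen independently of the data. The upper bound uses several uniformly random hash functions, holds for every dataset, and has a locally private implementation. With no puzzle piece, the exponent is $1/\lfloor w/2\rfloor$ instead of $1/(w-1)$.

## 1 Introduction

A server that wants to learn new words cannot look up the count of every possible string. It must first build a dictionary of plausible ones. How large must that dictionary be? Can a better server build a smaller one from the same reports? What does a short hash of the word contribute?

These questions come from the Sequence Fragment Puzzle (`SFP`) of Apple's Differential Privacy Team [2]. Its client sends a privatized copy of the whole word and a privatized fragment. The fragment contains one block of the word and a hash with 256 values. The server groups popular fragments by hash value, forms a Cartesian product within each group, and looks up each resulting string. The paper proves that `SFP` is private but gives no bound on its dictionary.

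When every popular word has its own hash value, assembly is easy. We consider the crowded case, in which about $K=1/(\alpha P)$ popular words compete for each value of the piece.

We prove the following.

1. With the single hash and one-block fragments of `SFP`, once $K\ge64$ every server in our model needs a dictionary exponential in the word length (Theorem 5.1).
2. With fragments of a fixed number $w\ge2$ of blocks and sufficiently long words, every such server needs $\exp(\tilde\Omega(K^{1/(w-1)}))$ candidates. This holds even if it sees exact frequencies and has to find only half of the popular words (Theorem 5.1).
3. A new server finds all popular words of any dataset with $\exp(\tilde O(K^{1/(w-1)}))$ candidates, using at most logarithmically many uniformly random hashes. It tolerates privacy noise (Theorems 4.2 and 4.3).
4. Without a puzzle piece, the optimal exponent is $1/\lfloor w/2\rfloor$ (Theorem 5.2).

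Here $\tilde O$ and $\tilde\Omega$ hide factors polylogarithmic in $1/\alpha$ and the word length.

The last two results show that a puzzle piece does more than divide the words into groups. For three-block fragments, a piece of only $\log_2\log_2(1/\alpha)+O(1)$ bits reduces the optimal dictionary from $\exp(\alpha^{-1+o(1)})$ to $\exp(\alpha^{-1/2+o(1)})$.

## 2 Related Work

The closest designs are `SFP` [2] and the earlier method of Fanti, Pihur and Erlingsson [9]. The latter reports pairs of substrings without a hash and searches for cliques of popular pairs. In our notation these are the cases $w=1$, $P=256$ and $w=2$, $P=1$. Cormode, Maddock and Maple [8] compare locally private frequency and heavy-hitter methods experimentally. We know of no earlier lower bound covering all servers for these designs, and of no matching algorithm for the crowded case.

Efficient heavy-hitter protocols with provable error are due to Bassily and Smith [5], Bassily, Nissim, Stemmer and Thakurta [4], Bun, Nelson and Stemmer [6], and Wu and Wirth [16]. They avoid crowding by hashing into a range large enough to separate the popular words, or by reporting growing prefixes. We do not improve their error or running time. Our lower bound shows that some such measure is necessary: a bounded number of blocks and a polynomially undersized piece cannot give a polynomial dictionary.

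Several of our tools are borrowed.

- Cancelling background mass with a random hash comes from CountSketch [7].
- Guessing a few coordinates and inferring the rest resembles exhaustive sampling [3].
- Subtracting recovered items in rounds is standard in sparse recovery [11].
- Our main lower bound is a compression argument in the style of [10].
- The case without a piece combines the idea behind Rao's bound [13] with the sample spaces of [1].

The main new step is Lemma A.1. Either a few coordinates isolate a popular word, and the rest can be read off, or the interference around the word is itself visible and confines the word to a family of small VC dimension.

## 3 Background and System Overview

A word consists of $L$ blocks from an alphabet of $q\ge2$ symbols. We take $q$ to be a power of two and identify words with $\mathcal D=\{-1,1\}^\ell$, where $\ell=L\log_2q$. For $T\subseteq[\ell]$, let $\chi_T(y)=\prod_{i\in T}y_i$. A dataset is described by its frequencies, a probability vector $f$ on $\mathcal D$. A word $x$ is *$\alpha$-heavy* if $f(x)\ge\alpha$.

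### 3.1 Differential Privacy

An algorithm is an *$\epsilon$-local randomizer* if changing its input changes the probability of any output by a factor of at most $e^\epsilon$. An example is randomized response $\mathsf{RR}_\epsilon$, which keeps a sign with probability $e^\epsilon/(e^\epsilon+1)$ and negates it otherwise. With $c_\epsilon=(e^\epsilon+1)/(e^\epsilon-1)$, we have $\mathbb E[c_\epsilon\mathsf{RR}_\epsilon(z)]=z$.

### 3.2 System Architecture

**Definition 3.1 (Puzzle design).** A design of width $w\le L$ consists of *tags* $h_1,\dots,h_R:\mathcal D\to[B]$, drawn from any joint distribution that does not depend on $f$. A fragment of $x$ is a tuple $(j,h_j(x),J,x_J)$, where $j\in[R]$ and $J$ is a set of $w$ blocks. The puzzle piece $(j,h_j(x))$ takes $RB$ values. The *fragment table* lists the numbers
$$t(j,b,J,v)=\sum_xf(x)\,\mathbb 1\{h_j(x)=b,\ x_J=v\}.$$

**Definition 3.2 (Puzzle server).** A puzzle server receives the tags and the fragment table. It then adaptively queries words $x$ and learns $f(x)$. It may be randomized and computationally unbounded. Its *dictionary* is the set of queried words, and it *finds* a word by querying it.

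The server of `SFP` works with noisy versions of these two inputs, with $R=1$, $B=256$ and $w=1$. Our lower bounds give the server exact inputs, but they concern this form of access only. They do not cover a server that correlates the two records of one user, or that decodes the whole-word sketch other than by lookups.

Any $w$ bits lie within some $w$ blocks, so the table determines the *moments*
$$m_{j,b,T}=\sum_yf(y)\,\mathbb 1\{h_j(y)=b\}\,\chi_T(y),\qquad |T|\le w.$$
Our algorithms use the table only through these moments.

### 3.3 Standard Inequalities

**Sauer–Shelah [14, 15].** Let $\mathcal F\subseteq\{-1,1\}^\ell$. Suppose that on every set of $d$ coordinates, some sign pattern occurs in no member of $\mathcal F$. Then $|\mathcal F|\le\sum_{i<d}\binom\ell i\le(2\ell)^d$.

**Hypercontractivity [12, Theorem 9.21].** If $Q$ is a polynomial of degree at most $r$ in independent uniform signs and $\lambda\ge2$, then $\|Q\|_\lambda\le(\lambda-1)^{r/2}\|Q\|_2$.

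**Bernstein.** Consider independent centered variables, bounded by $G$ in absolute value, with total variance at most $v$. Their sum exceeds $\sqrt{2v\lambda}+\frac23G\lambda$ in absolute value with probability at most $2e^{-\lambda}$.

## 4 Algorithms

Throughout this section, $w\ge2$, $B\ge2$, and the tags are independent uniformly random functions. Given $\alpha,\delta\in(0,1)$, set
$$\kappa=\max\left\{1,\frac1{\alpha B}\right\},\qquad \lambda=\ln\frac{4RB(\ell+1)^w\log_2(8/\alpha)}{\delta},\qquad d=\left\lceil w\lambda\left(66^2\lambda^2\kappa\right)^{1/(w-1)}\right\rceil.\tag{1}$$

### 4.1 Client-Side Algorithm

The client sends one privatized bit about the word and one about a fragment. Both use the Hadamard encoding that [2] uses for known dictionaries. Let $H$ be a Hadamard matrix of order at least $B$.

**Algorithm 1** Client-Side

*Require:* word $x$; privacy parameter $\epsilon$; tags.

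1. Sample a uniform subset $U\subseteq[\ell]$.
2. Independently sample a uniform $j\in[R]$, a uniform set $T\subseteq[\ell]$ of size at most $w$, and a uniform row $\xi$ of $H$.
3. Return $\big(U,\mathsf{RR}_\epsilon(\chi_U(x))\big)$ and $\big(j,T,\xi,\mathsf{RR}_\epsilon(\xi_{h_j(x)}\chi_T(x))\big)$.

**Theorem 4.1 (Privacy guarantee).** *For any tags, Algorithm 1 is a $2\epsilon$-local randomizer.*

*Proof.* The indices $U,j,T,\xi$ are independent of $x$. Given them, the output consists of two independent randomized responses, each with likelihood ratio at most $e^\epsilon$. □

### 4.2 Server-Side Algorithm

For a function $g:\mathcal D\to\mathbb R$ and a tag $h$, define the centered sums
$$Z_b(F)=\sum_y\left(\mathbb 1\{h(y)=b\}-\frac1B\right)g(y)F(y).\tag{2}$$
In the algorithm, $g$ is what remains of $f$ after the words already found have been subtracted. The server holds estimates $\hat Z_b(\chi_T)$ for $|T|\le w$ and extends them linearly.

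A *pattern* is a pair $(S,u)$, where $S\subseteq[\ell]$ has size $d$ and $u\in\{-1,1\}^S$. For a pattern and a coordinate $i\in[\ell]$, let
$$F_{S,u,i}(y)=y_i\binom d{w-1}^{-1}\sum_{T\subseteq S,\ |T|=w-1}\chi_T(u)\chi_T(y).\tag{3}$$
This is an average of signed characters of degree at most $w$, and $F_{S,x_S,i}(x)=x_i$. It spends $w-1$ coordinates on selecting words that resemble $u$, and one on reading bit $i$.

**Algorithm 2** `Candidates`

*Require:* estimates $\hat Z$; threshold $\theta$.

1. Let $\mathcal C_1$ contain the word $\big(\operatorname{sign}\hat Z_b(F_{S,u,i})\big)_{i\in[\ell]}$ for every pattern $(S,u)$ and every $b\in[B]$, where $\operatorname{sign}0=1$.
2. Call a pattern *loud* if $\max_{b,i}|\hat Z_b(F_{S,u,i})|\ge\theta/2$.
3. Let $\mathcal C_2$ contain every word $x$ such that $(S,x_S)$ is loud for all $S$ of size $d$.
4. Return $\mathcal C_1\cup\mathcal C_2$.

If $d>\ell$, there are no patterns and $\mathcal C_2=\mathcal D$.

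The full server works downward from the most frequent words.

**Algorithm 3** Server-Side

*Require:* moment estimates $\hat m$; whole-word oracle $\hat f$; tags.

1. Set $A\leftarrow\emptyset$.
2. For $s=\lceil\log_2(2/\alpha)\rceil,\dots,1,0$, with $\theta_s=2^s\alpha/4$:
   - For each $j\in[R]$, run `Candidates` with threshold $\theta_s$ and
   $$\hat Z_b(\chi_T)=\hat m_{j,b,T}-\frac1B\sum_{b'}\hat m_{j,b',T}-\sum_{y\in A}\left(\mathbb 1\{h_j(y)=b\}-\frac1B\right)\hat f(y)\chi_T(y).$$
   - Query all candidates from these $R$ runs. Add to $A$ those with $\hat f(x)\ge2\theta_s$.
3. Return $A$.

**Theorem 4.2 (Utility guarantee).** *Let $f$ be any dataset, and let $B^R\ge6/(\alpha\delta)$. Suppose that $\hat f$ is independent of the tags and $\|\hat f-f\|_\infty\le\alpha/32$. With probability at least $1-\delta$ over the tags, the following holds for all $\hat m$ with $\|\hat m-m\|_\infty\le\alpha/32$. Algorithm 3 returns every $\alpha$-heavy word, returns no word of frequency below $\alpha/3$, and makes at most*
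$$R(B+1)\log_2(8/\alpha)\,(2\ell)^d$$
*queries. Apart from evaluating $\hat f$ and the tags, it runs in time polynomial in this bound and $1/\alpha$.*

When $B$ is a fixed positive power of $1/\alpha$ and $\delta$ is constant, a constant number of tags suffices.

**Theorem 4.3 (Number of records).** *There is an absolute constant $C$ with the following property. If $n\ge Cc_\epsilon^2R(\ell+1)^w\lambda/\alpha^2$ users with empirical frequencies $f$ run Algorithm 1, their reports yield estimates $\hat f$ and $\hat m$ such that $\hat f$ is independent of the tags and, with probability at least $1-\delta$, both errors are at most $\alpha/32$.*

Both proofs are in Appendix A.

## 5 Balancing Puzzle Piece, Fragment Width, and Server Computation

The first lower bound uses a dataset of equally popular random words, chosen without reference to the tags.

**Theorem 5.1 (Lower bound for every design).** *Let $N=\lfloor1/\alpha\rfloor$ and fix any puzzle design. Suppose that the integers $a$ and $k$ satisfy one of these conditions:*

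*(i) $w=R=1$, $k=L$, and $2\le a\le\min\{q,N/(32B)\}$;*

*(ii) $w\ge2$, $a=2$, $w\le k\le L$, and $k^{w-1}\le\dfrac{N}{12RB\ln(e+eN)}$.*

*Draw $N$ words independently. Their first $k$ blocks are uniform over $a$ fixed symbols, and their other blocks are constant. Give each draw frequency $1/N$. Then any puzzle server making at most $a^{k/2}/16$ queries finds at least half of the draws with probability at most $2^{-N}$.*

Every draw is $\alpha$-heavy. Part (i) applies to the design of `SFP`. In particular, when $N\ge32Bq$, no puzzle server improves on exhaustive search by more than a square root, up to a constant factor.

The next theorem describes what happens when the piece is removed.

**Theorem 5.2 (No puzzle piece).** *Let $B=1$, $w\ge2$ and $r=\lfloor w/2\rfloor$.*

*(i) From the exact table, one can compute a dictionary of at most $(2\ell)^{\lfloor r\alpha^{-1/r}\rfloor+1}$ words that contains every $\alpha$-heavy word.*

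*(ii) Suppose that $k+1$ is a power of two, $2r+1\le k\le L$, and $2(k+1)^r\le1/\alpha$. There is a distribution over datasets, each supported on $\alpha$-heavy words, on which any puzzle server with $M$ queries finds some heavy word with probability at most $M/(\alpha2^k)$.*

Both proofs are in Appendix B.

## 6 Results

Let $M^*(\alpha,P)$ be the least query budget with which some design with $RB\le P$ and some puzzle server find all $\alpha$-heavy words, with probability at least $2/3$, for every $f$.

**Theorem 6.1 (Optimal dictionary size).** *Fix $w\ge2$, $q$, and $\tau\in[0,1)$. Let $\alpha\to0$ with $1/\alpha\le L\le\alpha^{-O(1)}$.*

*(i) If $P=\alpha^{-\tau+o(1)}$ and $P\ge2\lceil\log_2(18/\alpha)\rceil$, then*
$$\ln M^*(\alpha,P)=\alpha^{-(1-\tau)/(w-1)+o(1)}.$$

*(ii) Without a puzzle piece,*
$$\ln M^*(\alpha,1)=\alpha^{-1/\lfloor w/2\rfloor+o(1)}.$$

*Proof.* For the upper bound in (i), take $\delta=1/3$, $R=\lceil\log_2(18/\alpha)\rceil$ and $B=\lfloor P/R\rfloor\ge2$. Then $B^R\ge6/(\alpha\delta)$ and $\kappa=\alpha^{-(1-\tau)+o(1)}$. Both $\lambda$ and $\ln(2\ell)$ are $O(\ln(1/\alpha))$. Apply Theorem 4.2 with exact inputs, stopping the server if it exceeds the query bound.

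For the lower bound, apply Theorem 5.1(ii) with
$$k=\left\lfloor\left(\frac N{12P\ln(e+eN)}\right)^{1/(w-1)}\right\rfloor.$$
For small $\alpha$ we have $w\le k\le N\le L$, and this $k$ is admissible for every design with $RB\le P$. The average success probability is at most $2^{-N}<2/3$, so the server fails the requirement on some dataset.

For (ii), apply Theorem 5.2, taking $k+1$ to be the largest power of two not exceeding $(2\alpha)^{-1/r}$. □

The table lists the exponent $\gamma$ in $\ln M^*=\alpha^{-\gamma+o(1)}$.

| Blocks per fragment | $P=1$ | $P=2\lceil\log_2(18/\alpha)\rceil$ | $P\approx\alpha^{-1/2}$ |
|---|---|---|---|
| 2 | 1 | 1 | 1/2 |
| 3 | 1 | 1/2 | 1/4 |
| 4 | 1/2 | 1/3 | 1/6 |
| 5 | 1/2 | 1/4 | 1/8 |

Without a piece, only every second block lowers the exponent. With a piece of logarithmically many values, every block does.

## 7 Conclusion

For servers that assemble fragments and then look up candidates, we have determined the exponent of the optimal dictionary size in the ranges of Theorem 6.1. The lower bound allows arbitrary data-independent tags and noiseless inputs. The matching algorithm handles arbitrary datasets and privacy noise.

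Three questions remain open.

- We do not know the exponent for $1<P<2\lceil\log_2(18/\alpha)\rceil$ when $w\ge3$.
- Our guarantee of finding all heavy words in the crowded case uses more than one tag. For a single tag we prove only the weaker statement in Remark A.3.
- We have not optimized the number of records in Theorem 4.3, which grows as $\ell^w$.

## References

[1] N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 7(4), 1986.

[2] Differential Privacy Team, Apple. Learning with Privacy at Scale. 2017.

[3] S. Arora, D. Karger, and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. In *STOC*, 1995.

[4] R. Bassily, K. Nissim, U. Stemmer, and A. Thakurta. Practical locally private heavy hitters. In *NIPS*, 2017.

[5] R. Bassily and A. Smith. Local, private, efficient protocols for succinct histograms. In *STOC*, 2015.

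[6] M. Bun, J. Nelson, and U. Stemmer. Heavy hitters and the structure of local privacy. In *PODS*, 2018.

[7] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In *ICALP*, 2002.

[8] G. Cormode, S. Maddock, and C. Maple. Frequency estimation under local differential privacy. *PVLDB*, 14(11), 2021.

[9] G. Fanti, V. Pihur, and Ú. Erlingsson. Building a RAPPOR with the unknown. *PoPETs*, 2016.

[10] R. Gennaro and L. Trevisan. Lower bounds on the efficiency of generic cryptographic constructions. In *FOCS*, 2000.

[11] A. Gilbert, Y. Li, E. Porat, and M. Strauss. Approximate sparse recovery: optimizing time and measurements. In *STOC*, 2010.

[12] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[13] C. R. Rao. Factorial experiments derivable from combinatorial arrangements of arrays. *Suppl. J. Royal Statistical Society*, 9, 1947.

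[14] N. Sauer. On the density of families of sets. *J. Combinatorial Theory A*, 13, 1972.

[15] S. Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific J. Math.*, 41, 1972.

[16] H. Wu and A. Wirth. Asymptotically optimal locally private heavy hitters via parameterized sketches. In *AISTATS*, 2022.

## A Proof of Utility Guarantee

We first show that `Candidates` is likely to list a given heavy word, whatever the other words are.

**Lemma A.1.** *Fix $g$, a threshold $\theta>0$, and a word $x$ with $g(x)\ge\theta$. With probability at least $1-1/B$ over a uniformly random $h$, the following holds. Whenever $|\hat Z_b(\chi_T)-Z_b(\chi_T)|\le\theta/4$ for all $b$ and all $|T|\le w$, the output of `Candidates` contains $x$.*

*Proof.* The claim is immediate if $d>\ell$, so assume $d\le\ell$. Each function in (3) is an average of signed characters of degree at most $w$. Hence $\hat Z_b$ and $Z_b$ differ on it by at most $\theta/4$.

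Define
$$W_b(F)=\sum_{y\ne x}\mathbb 1\{h(y)=b\}\,g(y)F(y)-\frac1B\sum_yg(y)F(y).$$
This quantity does not depend on $h(x)$, and
$$Z_b(F_{S,x_S,i})=W_b(F_{S,x_S,i})+\mathbb 1\{h(x)=b\}\,g(x)\,x_i.\tag{4}$$
Call $b$ *noisy for $S$* if $\max_i|W_b(F_{S,x_S,i})|\ge3\theta/4$. Condition on $h(y)$ for all $y\ne x$. This fixes the noisy values for every $S$ and leaves $h(x)$ uniform.

*Case 1: some $S$ has at most one noisy value.* Fix such an $S$. With probability at least $1-1/B$, the value $b=h(x)$ is not noisy for $S$. Then (4) gives, for every $i$,
$$x_i\hat Z_b(F_{S,x_S,i})>\theta-\frac{3\theta}4-\frac\theta4=0.$$
Thus $x\in\mathcal C_1$.

*Case 2: every $S$ has at least two noisy values.* Whatever $h(x)$ is, each $S$ has a noisy value $b\ne h(x)$. For this $b$, the last term of (4) vanishes, so
$$\max_i|\hat Z_b(F_{S,x_S,i})|\ge\frac{3\theta}4-\frac\theta4=\frac\theta2.$$
Every pattern $(S,x_S)$ is therefore loud, and $x\in\mathcal C_2$. □

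We next bound the number of candidates.

**Lemma A.2.** *Suppose that $|\hat Z_b(\chi_T)|\le\Delta:=12\theta\lambda\sqrt\kappa$ for all $b$ and all $|T|\le w$. Then `Candidates` returns at most $(B+1)(2\ell)^d$ words, in time polynomial in this bound.*

*Proof.* If $d>\ell$, the output has $2^\ell\le(2\ell)^d$ words. Assume $d\le\ell$. There are at most $(2\ell)^d$ patterns, so $|\mathcal C_1|\le B(2\ell)^d$.

Fix $S$, $b$ and $i$, and let $u$ be uniform in $\{-1,1\}^S$. Then
$$Q(u):=\hat Z_b(F_{S,u,i})=\binom d{w-1}^{-1}\sum_{T\subseteq S,\ |T|=w-1}\chi_T(u)\,\hat Z_b(\chi_{T\triangle\{i\}})$$
is a polynomial of degree at most $w-1$. By orthogonality of characters, $\|Q\|_2\le\Delta\binom d{w-1}^{-1/2}$. By (1),
$$\binom d{w-1}\ge\left(\frac d{w-1}\right)^{w-1}\ge\lambda^{w-1}\cdot66^2\lambda^2\kappa.$$
Since $\lambda\ge2$, hypercontractivity gives
$$\|Q\|_\lambda\le\lambda^{(w-1)/2}\|Q\|_2\le\frac{12\theta}{66}\le\frac\theta{2e}.$$
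Markov's inequality now yields $\Pr[|Q(u)|\ge\theta/2]\le e^{-\lambda}$.

There are $B\ell$ pairs $(b,i)$, and $B\ell e^{-\lambda}<1$. So every $S$ carries a pattern that is not loud. That pattern occurs in no member of $\mathcal C_2$, and the Sauer–Shelah lemma gives $|\mathcal C_2|\le(2\ell)^d$.

To enumerate $\mathcal C_2$, extend prefixes one bit at a time, keeping those in which every pattern is loud. The same lemma bounds the number of surviving prefixes of each length by $(2\ell)^d$. □

*Proof of Theorem 4.2.* Condition on $\hat f$. The tags remain independent and uniform. Let $s_0=\lceil\log_2(2/\alpha)\rceil$ and define
$$A_s=\{y:\hat f(y)\ge2\theta_s\},\qquad g_s=f-\hat f\,\mathbb 1_{A_{s+1}}.$$
These objects do not depend on the tags. There are $s_0+1\le\log_2(8/\alpha)$ levels, and $A_{s_0+1}=\emptyset$ because $2\theta_{s_0+1}\ge2$. The set $A_0$ contains every $\alpha$-heavy word. Each of its members has frequency at least $\alpha/2-\alpha/32>\alpha/3$, so $|A_0|\le3/\alpha$.

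*The residuals.* On $A_{s+1}$ we have $|g_s|\le\alpha/32\le f$. Elsewhere, $0\le g_s=f\le4\theta_s+\alpha/32$. Since $\theta_s\ge\alpha/4$, it follows that
$$\|g_s\|_\infty\le6\theta_s,\qquad\|g_s\|_1\le1.\tag{5}$$
Also, every $x\in A_s\setminus A_{s+1}$ has $g_s(x)=f(x)\ge\theta_s$.

*The centered sums are small.* Fix $s,j,b,T$, and form (2) from $g_s$ and $h_j$ with $F=\chi_T$. Its summands are independent and centered. By (5), they are bounded by $6\theta_s$ and have total variance at most $6\theta_s/B$. By Bernstein's inequality, with probability at least $1-2e^{-\lambda}$,
$$|Z_b(\chi_T)|\le\sqrt{12\theta_s\lambda/B}+4\theta_s\lambda\le\theta_s\left(\sqrt{48\lambda\kappa}+4\lambda\right)\le11\theta_s\lambda\sqrt\kappa.\tag{6}$$
There are at most $RB(\ell+1)^w\log_2(8/\alpha)$ choices of $(s,j,b,T)$. Thus (6) holds for all of them with probability at least $1-\delta/2$.

*Every word is listed.* For $x\in A_0$, let $s$ be the level with $x\in A_s\setminus A_{s+1}$. Consider the event of Lemma A.1 for $(g_s,\theta_s,x)$. The tags are independent, so this event fails for all $R$ of them with probability at most $B^{-R}$. By a union bound, every $x\in A_0$ has a successful tag, except with probability $3B^{-R}/\alpha\le\delta/2$.

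*Induction.* Assume both conclusions. We claim that level $s$ begins with $A=A_{s+1}$ and ends with $A=A_s$. The first level begins with $A=\emptyset=A_{s_0+1}$.

If $A=A_{s+1}$, the numbers $\hat Z_b(\chi_T)$ in Algorithm 3 differ from the sums (2) for $g_s$ by at most $2\alpha/32\le\theta_s/4$. So every word of $A_s\setminus A_{s+1}$ is listed, queried and added, and no word outside $A_s$ is added. This proves the claim, and the output is $A_0$.

Finally, (6) and the error bound $\theta_s/4$ give the hypothesis of Lemma A.2 in every run of `Candidates`. Summing over tags and levels gives the bounds on queries and time. □

**Remark A.3 (A single tag).** Let $R=1$, and suppose that no word has frequency above $6\alpha$. Then (5) holds for $g=f$ and $\theta=\alpha$. By Lemma A.1, one run of `Candidates` on moments accurate to $\alpha/32$ lists each $\alpha$-heavy word with probability at least $1-1/B$. By (6) and Lemma A.2, the list has at most $(B+1)(2\ell)^d$ words with probability at least $1-\delta$.

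*Proof of Theorem 4.3.* For a whole-word record $(U,z)$ from a user holding $x$, the variable $c_\epsilon z\chi_U(y)$ has mean $\mathbb 1\{x=y\}$ and absolute value $c_\epsilon$. Let $\hat f(y)$ be its average over users. This estimate does not involve the tags. By Bernstein's inequality and a union bound over $2^\ell$ words, $n\ge C'c_\epsilon^2(\ell+\lambda)/\alpha^2$ users give $\|\hat f-f\|_\infty\le\alpha/32$, except with probability $\delta/2$. Here $C'$ is an absolute constant.

Let $D\le(\ell+1)^w$ be the number of subsets of $[\ell]$ of size at most $w$. For a fragment record $(j',T',\xi,z)$, put
$$X=RD\,c_\epsilon\,z\,\xi_b\,\mathbb 1\{(j',T')=(j,T)\}.$$
The columns of $H$ are orthogonal, so $\mathbb EX=\mathbb 1\{h_j(x)=b\}\chi_T(x)$. Moreover, $|X|\le RDc_\epsilon$ and $\mathbb EX^2=RDc_\epsilon^2$.

Let $\hat m_{j,b,T}$ be the average of $X$ over users. For the stated $n$ and large enough $C$, Bernstein's inequality bounds its error by $\alpha/32$, except with probability $2e^{-\lambda}$. A union bound over the $RBD$ moments gives failure probability at most $\delta/2$. The stated $n$ also meets the requirement for $\hat f$. □

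## B Proofs of the Bounds in Section 5

We first count the tables that the datasets of Theorem 5.1 can produce.

**Lemma B.1.** *Fix the tags. Under either condition of Theorem 5.1, the $N$ draws produce at most $a^{Nk/4}$ different fragment tables.*

*Proof.* Only the first $k\ge w$ blocks vary, so the table is determined by its entries with $J\subseteq[k]$. For each $j$ and each such $J$, the entries form a histogram of $N$ items in $c=Ba^w$ cells. There are at most $\binom{N+c}c\le(e+eN/c)^c$ such histograms. The logarithm of the number of tables is therefore at most
$$\Gamma=RB\,a^w\binom kw\ln\left(e+\frac{eN}{Ba^w}\right).$$

Under (i), put $v=N/(Ba)\ge32$. The function $\ln(e+ev)/v$ is decreasing, so
$$\Gamma=Nk\,\frac{\ln(e+ev)}v\le Nk\,\frac{1+\ln33}{32}<\frac{Nk\ln2}4\le\frac{Nk\ln a}4.$$

Under (ii), we have $2^w\binom kw\le2^wk^w/w!\le2k^w$, so
$$\Gamma\le2RB\,k^w\ln(e+eN)\le\frac{Nk}6<\frac{Nk\ln2}4.\qquad\square$$

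*Proof of Theorem 5.1.* Fix the tags and the server's coins, both of which are independent of the draws. We may assume that the server never repeats a query. Let $M\le a^{k/2}/16$ be its budget.

Consider a tuple $(x^{(1)},\dots,x^{(N)})$ of which the server finds at least half. Describe it by:

- its fragment table;
- the set $I$ of all indices $i$ for which $x^{(i)}$ is queried;
- for each $i\in I$, the number of the query that equals $x^{(i)}$;
- for each $i\notin I$, the word $x^{(i)}$.

This description determines the tuple. Indeed, we can rerun the server on the table. The answer to query number $t$ is $1/N$ times the number of indices in $I$ labelled $t$. We thus recover every query, and with them every $x^{(i)}$ for $i\in I$.

By Lemma B.1, the number of such tuples is at most
$$a^{Nk/4}\sum_{|I|\ge N/2}M^{|I|}a^{k(N-|I|)}\le a^{Nk/4}\,2^N\,a^{kN}\left(\frac M{a^k}\right)^{N/2}\le2^{-N}a^{kN}.$$
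All $a^{kN}$ tuples are equally likely. Averaging over the tags and coins completes the proof. □

*Proof of Theorem 5.2.* (i) Put $k=\lfloor r\alpha^{-1/r}\rfloor+1$, so that $\binom kr\ge(k/r)^r>1/\alpha$. If $k>\ell$, list all words. Otherwise, for $|S|=k$ and $u\in\{-1,1\}^S$, let
$$E(S,u)=\sum_yf(y)\Bigg(\binom kr^{-1}\sum_{T\subseteq S,\ |T|=r}\chi_T(u)\chi_T(y)\Bigg)^2.$$
The squared polynomial has degree at most $2r\le w$, so the table determines $E(S,u)$.

List every $x$ with $E(S,x_S)\ge\alpha$ for all $S$. Every $\alpha$-heavy word is listed, because the term $y=x$ contributes $f(x)$ and all other terms are nonnegative. For each $S$, orthogonality shows that the average of $E(S,u)$ over $u$ is $\binom kr^{-1}<\alpha$. Some pattern on $S$ is therefore excluded, and the Sauer–Shelah lemma bounds the list by $(2\ell)^k$.

(ii) We use the BCH construction of [1]. If $k+1$ is a power of two and $2r+1\le k$, it gives a linear subspace $V\subseteq\mathbb F_2^k$ with $|V|\le2(k+1)^r$ whose uniform distribution is uniform on every $2r+1$ coordinates.

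Choose $z\in\mathbb F_2^k$ uniformly, and let $f$ be uniform on $z+V$. Write these vectors with two symbols in the first $k$ blocks, and keep the other blocks constant. Each word in the support has frequency $1/|V|\ge\alpha$. Since $w\le2r+1$, the table does not depend on $z$.

Fix the server's coins, and consider the queries it makes when all answers are zero. These queries do not depend on $z$, and the server finds a heavy word only if one of them lies in the support. Each does so with probability at most $|V|/2^k\le1/(\alpha2^k)$. A union bound over the $M$ queries completes the proof. □
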